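# Levitin–Polyak well-posedness of quasiconvex vector optimization problems: when is a bounded efficient set enough?

Claude

*Autonomous unpublished manuscript*

**Abstract** Lalitha and Chatterjee proved that a continuous quasiconvex vector problem on a closed convex subset of $\mathbb R^m$ is Levitin–Polyak (LP) well-posed exactly when its nonempty efficient set is compact, provided that the feasible sublevel sets are bounded and the minimal values are majorized. We remove both provisos and then study when compactness can be weakened to boundedness. For continuous quasiconvex problems, an openness property of descent directions is necessary and sufficient for the boundedness criterion to hold and to survive the addition of linear criteria and constraints. The property holds when the ordering cone is polyhedral and the objective and constraint functions are real analytic and quasiconvex on $\mathbb R^m$. In that case a nonempty bounded efficient set also yields a Hölder rate of convergence. Among semialgebraic cones, only the polyhedral ones admit this boundedness criterion. For convex analytic objectives we characterize all cones for which the openness property always holds. Finally, for polyhedral cones and quasiconvex polynomial data, LP well-posedness is equivalent to the objective being minorized on the feasible set and nonconstant on every feasible half-line.

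**Keywords** Levitin–Polyak well-posedness · Quasiconvexity · Efficiency · Real analytic function · Ordering cone

**Mathematics Subject Classification** 49K40 · 90C26 · 90C29

## 1 Introduction

Well-posedness expresses the requirement that almost optimal points lie near optimal ones. Tykhonov [23] formulated it for feasible minimizing sequences. Levitin and Polyak [17] allowed sequences that only approach the feasible set, as the iterates of penalty methods do. A continuous quasiconvex scalar problem in finite dimensions is LP well-posed, in the subsequential sense, precisely when its solution set is nonempty and bounded.

Well-posedness of convex and quasiconvex vector problems was studied by Deng [9], Miglierina and Molho [19], and Crespi et al. [8]. Huang and Yang [12,13] related LP well-posedness to compactness of the weakly efficient set, and Nghi et al. [20] recently gave asymptotic conditions for existence and stability of weakly efficient solutions. The weakly efficient set of a continuous problem on a closed set is always closed. The efficient set need not be, even for a compact convex subset of $\mathbb R^3$ [2]. This is what obstructs a direct analogue of the scalar criterion.

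Lalitha and Chatterjee [15] introduced LP well-posedness with respect to efficient solutions. Their main results, Theorems 4.1 and 4.3 of [15], assume a quasiconvex objective, a closed convex feasible set, bounded feasible sublevel sets and a majorized set of minimal values. The first gives LP well-posedness for a cone lower semicontinuous objective whose set of minimal values is closed. The second shows that, for a continuous objective, LP well-posedness is equivalent to compactness of the efficient set. Closedness thus remains to be checked. In [15] it is dispensed with for linear problems, by a result of Todorov [22].

In this paper we first remove the level-boundedness and majorization assumptions. This step uses only a standard convexity argument. Our main contribution concerns closedness. We find the exact condition under which a continuous quasiconvex problem, together with all its extensions by linear criteria and constraints, obeys the scalar criterion. We verify the condition for polyhedral cones and analytic quasiconvex data. For every nonpolyhedral semialgebraic cone, we show that the criterion fails already for a convex quadratic map on a square. For convex analytic objectives we classify all the cones for which the condition always holds.

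Several ideas come from earlier work. The propagation of constancy from one segment to all parallel lines is known for faithfully convex functions [21] and for quasiconvex polynomials [4]. It underlies the stability theory of inequality systems in [3,4,5], from which closedness of the Pareto set for those two classes can be deduced, so we do not claim these cases as new. Our openness property is modelled on the locally nonconical sets of Akemann et al. [1]. Existence and connectedness of solutions of polynomial vector problems are treated in [11,14,16]. To our knowledge, the criterion for analytic quasiconvex data, the exactness theorem and the two classifications of cones are new.

Section 2 fixes the notation. Section 3 characterizes LP well-posedness by compactness of the efficient set, and Sect. 4 by its boundedness. Section 5 treats analytic data, Sect. 6 the role of the ordering cone, and Sect. 7 polynomial data. Section 8 concludes.

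## 2 Preliminaries

Let $C\subseteq\mathbb R^p$ be a closed convex pointed cone with nonempty interior. Let $C^*$ be its dual cone and fix $e\in\operatorname{int}C$. We write $y\le y'$ when $y'-y\in C$. The closed ball with center $x$ and radius $\rho$ is denoted by $B(x,\rho)$. We study the problem

$$\text{(P)}\qquad \min_{x\in S}f(x),$$

where $f:\mathbb R^m\to\mathbb R^p$. **Throughout, $S\subseteq\mathbb R^m$ is nonempty, closed and convex.**

A point $x'\in S$ *dominates* $x\in S$ if $f(x')\le f(x)$ and $f(x')\ne f(x)$. The undominated points of $S$ form the efficient set $E=\operatorname{Eff}(f,S)$, and $\operatorname{Min}f(S)=f(E)$. A subset of $\mathbb R^p$ is *majorized* if it lies in $y-C$ for some $y$, and *minorized* if it lies in $y+C$ for some $y$.

Put $f^\alpha=\{x\in\mathbb R^m:f(x)\le\alpha\}$. The map $f$ is *quasi $C$-convex* if every $f^\alpha$ is convex. It is *$C$-convex* if $\lambda\cdot f$ is convex for every $\lambda\in C^*$, which implies quasi $C$-convexity. These properties are required on all of $\mathbb R^m$. Quasiconvexity outside $S$ is also used in the proof of [15, Lemma 4.1], since minimizing sequences may leave $S$.

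The map $f$ is *$C$-lower semicontinuous* if, for every $x$ and $\delta>0$, it maps a neighbourhood of $x$ into $f(x)+B(0,\delta)+C$. All the sets $f^\alpha$ are then closed [18].

We use two known facts.

(F1) If $f$ is quasi $C$-convex, then $\lambda\cdot f$ is quasiconvex for every extreme direction $\lambda$ of $C^*$ [6].

(F2) If $f$ is continuous and $S\cap f^\alpha$ is nonempty and bounded, then it contains an efficient point. Indeed, any minimizer of $\lambda\cdot f$ on this set, with $\lambda\in\operatorname{int}C^*$, is efficient.

The approximate efficient map of [15] is

$$D(\varepsilon)=\{x\in S+B(0,\varepsilon): f(x)\in\operatorname{Min}f(S)+B(0,\varepsilon)\},\qquad\varepsilon\ge0.$$

**Definition 2.1** [15] A sequence $\{x_n\}$ is *LP minimizing* if $x_n\in D(\varepsilon_n)$ for some positive $\varepsilon_n\to0$. Problem (P) is *LP well-posed* if $E\ne\emptyset$ and every LP minimizing sequence has a subsequence converging to a point of $E$.

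Nonemptiness of $E$ is a standing assumption in [15]. Here it is part of the definition.

## 3 LP well-posedness and compactness of the set of efficient solutions

We begin with a necessary condition.

**Lemma 3.1** *If (P) is LP well-posed, then $E$ is compact.*

*Proof* Every sequence in $E$ is LP minimizing, so it has a subsequence converging in $E$. □

The next theorem contains Theorem 4.1 of [15], whose hypotheses place $E$ in a bounded set $S\cap f^\alpha$.

**Theorem 3.1** *Assume that*

(i) *$f$ is $C$-lower semicontinuous and quasi $C$-convex;*

(ii) *$\operatorname{Min}f(S)$ is closed.*

*Then (P) is LP well-posed if and only if $E$ is nonempty and bounded.*

*Proof* Necessity follows from Lemma 3.1. Conversely, let $E\neq\emptyset$ lie in a polytope. For large $t$ we have $f\le te$ at its vertices, and hence on the whole polytope. By $C$-lower semicontinuity and compactness, also $-te\le f$ there for large $t$. Order intervals are bounded, so $\operatorname{Min}f(S)$ is compact.

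Let $\{x_n\}$ be LP minimizing. After passing to a subsequence, $f(x_n)\to f(u)$ for some $u\in E$. The sets

$$K_\delta=(S+B(0,\delta))\cap f^{f(u)+\delta e},\qquad\delta>0,$$

are closed, convex and nested. Each contains $u$, and contains $x_n$ for large $n$. Their intersection is $S\cap f^{f(u)}\subseteq E$.

Choose $R$ with $E\subseteq\operatorname{int}B(u,R)$. The nested compact sets $K_\delta\cap\partial B(u,R)$ have empty intersection, so one of them is empty. The corresponding $K_\delta$ lies in $B(u,R)$ by convexity. Thus $\{x_n\}$ is bounded, and its cluster points belong to $\bigcap_\delta K_\delta\subseteq E$. □

We obtain Theorem 4.3 of [15] without its majorization and level-boundedness assumptions.

**Corollary 3.1** *If $f$ is continuous and quasi $C$-convex, then (P) is LP well-posed if and only if $E$ is nonempty and compact.*

*Proof* If $E$ is compact, so is $f(E)$. Apply Theorem 3.1 and Lemma 3.1. □

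*Example 3.1* Let $S=\mathbb R^2$, $C=\mathbb R^2_+$ and $f(x)=(\arctan x_1^2,\arctan x_2^2)$. Then $E=\{0\}$, so (P) is LP well-posed. However, $f^{(2,2)}=\mathbb R^2$ and both coordinate axes are weakly efficient. Neither [15, Theorem 4.3] nor a criterion requiring a bounded weakly efficient set applies.

## 4 LP well-posedness and boundedness of the set of efficient solutions

In this section $f$ is quasi $C$-convex. For $d\ne0$ let

$$\Delta(d)=\{x\in S:\ x+\tau d\in S\text{ and }f(x+\tau d)\le f(x)\text{ for some }\tau>0\}.$$

By convexity, $\tau$ may always be replaced by a smaller positive number.

**Definition 4.1** Problem (P) has *property* (O) if $\Delta(d)$ is open relative to $S$ for every $d\ne0$.

**Lemma 4.1** *Let $f$ be continuous and quasi $C$-convex, and let (O) hold. Then*

(i) *if $x'$ dominates $x$, so does $x+t(x'-x)$ for every $t\in\,]0,1]$;*

(ii) *$E$ is closed.*

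*Proof* We first show that step lengths are locally uniform. Let $u\in\Delta(d)$. Choose $\rho>0$ with $S\cap B(u,2\rho)\subseteq\Delta(d)$, and put $\tau=\rho/\|d\|$. We claim that

$$z+td\in S,\quad f(z+td)\le f(z)\qquad\text{for }z\in S\cap B(u,\rho),\ 0\le t\le\tau.\tag{1}$$

For fixed $z$, the numbers $t\in[0,\tau]$ satisfying these two conditions form an interval $[0,t^*]$. The point $z+t^*d$ belongs to $\Delta(d)$, so a further small step is possible from it. Hence $t^*=\tau$.

(i) Put $d=x'-x$. Then $f(x+td)\le f(x)$ on $[0,1]$. Suppose that equality holds for some $t>0$. Let $t_0<1$ be the largest such $t$, and put $u=x+t_0d$. Then $u\in\Delta(-d)$. Apply (1) to the direction $-d$ and the point $z=u+td$, with $t>0$ small. This gives

$$f(x)=f(u)\le f(u+td)\le f(x).$$

Since $C$ is pointed, this contradicts the maximality of $t_0$.

(ii) Let $x'$ dominate $x$ and put $d=x'-x$. By (1) and (i), there is $t>0$ such that $z+td\in S$ and $f(z+td)\le f(z)$ for all $z\in S$ near $x$, while $f(x+td)\ne f(x)$. By continuity, $z+td$ dominates $z$ for all $z\in S$ near $x$. Thus $S\setminus E$ is open in $S$. □

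Lemma 4.1 and Corollary 3.1 together give the following characterization.

**Theorem 4.1** *Assume that*

(i) *$f$ is continuous and quasi $C$-convex;*

(ii) *(P) has property* (O).

*Then (P) is LP well-posed if and only if $E$ is nonempty and bounded.*

Continuity cannot be weakened to $C$-lower semicontinuity, either here or in Corollary 3.1.

*Example 4.1* Let $S=[-1,1]$ and $C=\mathbb R^2_+$. Put $f(x)=(1-x,x)$ for $x<0$ and $f(x)=(x,0)$ for $x\ge0$. Both components are lower semicontinuous and quasiconvex. Property (O) holds, since $\Delta(1)=\emptyset$ and $\Delta(-1)=\,]0,1]$, and $E=[-1,0]$ is compact. But $f(1)=\lim_{x\uparrow0}f(x)$, so the constant sequence $x_n=1\notin E$ is LP minimizing.

We next show in what sense (O) is necessary. A *linear extension* of (P) is a problem

$$\min_{x\in S\cap Q}\ (f(x),Wx),$$

ordered by $C\times\mathbb R^k_+$. Here $k\ge0$, $W$ is a $k\times m$ matrix, and $Q$ is a polyhedron meeting $S$. Problem (P) is itself such an extension.

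**Theorem 4.2** *For continuous quasi $C$-convex $f$, the following are equivalent:*

(a) *(P) has property* (O);

(b) *every linear extension of (P) with a nonempty bounded efficient set is LP well-posed.*

*Proof* Assume (a), and write $Q=\{x:a_j\cdot x\le b_j,\ j=1,\dots,l\}$. For the extension, the set corresponding to $\Delta(d)$ is empty unless $Wd\in-\mathbb R^k_+$. In that case it equals

$$\Delta(d)\cap\{x\in Q:\ a_j\cdot x<b_j\text{ whenever }a_j\cdot d>0\},$$

which is open in $S\cap Q$. So Theorem 4.1 applies to the extension.

Assume (b), and let $x\in\Delta(d)$. Let $Q$ be a closed cube centered at $x$. Let $W$ have the rows $\pm w_1,\dots,\pm w_{m-1},-d$, where the $w_j$ form a basis of $d^\perp$. Then $W$ is injective, and $W(z-z')\in\mathbb R^k_+$ exactly when $z'-z\in\mathbb R_+d$. Hence a point of $S\cap\operatorname{int}Q$ is dominated in the extension exactly when it belongs to $\Delta(d)$.

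The efficient set of the extension is bounded, and it is nonempty by (F2). By (b) and Lemma 3.1 it is closed. It does not contain $x$, so $\Delta(d)$ contains a neighbourhood of $x$ in $S$. □

## 5 LP well-posedness for analytic quasiconvex problems

A function $h$ on $\mathbb R^m$ is *invariant along $d$* if $h(z+td)=h(z)$ for all $z\in\mathbb R^m$ and $t\in\mathbb R$. This section rests on the following lemma.

**Lemma 5.1** *Let $h:\mathbb R^m\to\mathbb R$ be real analytic and quasiconvex. If $h$ is constant on a segment with direction $d\ne0$, then $h$ is invariant along $d$.*

*Proof* By analyticity, $h$ equals a constant $\gamma$ on the whole line $\ell$ containing the segment. We may assume that $h$ is nonconstant. Then $\{h=\gamma\}$ has empty interior.

If $h\le\gamma$ everywhere, the convex set $\{h<\gamma\}$ is dense and therefore equals $\mathbb R^m$, which is false. So the open set $V=\{h>\gamma\}$ is nonempty.

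For $z\in V$, the closed convex set $\{h\le h(z)\}$ contains $z$ and $\ell$. Hence it contains $z+\mathbb Rd$, and $t\mapsto h(z+td)$ has a maximum at $0$. Thus the analytic function $\nabla h\cdot d$ vanishes on $V$, and consequently on $\mathbb R^m$. □

Let $\mathcal A$ be the class of maxima of finitely many real analytic quasiconvex functions on $\mathbb R^m$. We call these functions the *pieces* of the maximum. The class $\mathcal A$ also contains nonsmooth functions, such as all finite polyhedral convex functions.

**Lemma 5.2** *Let $g\in\mathcal A$, $d\neq0$, $g(x)\le\gamma$ and $g(x+d)\le\gamma$. Then there is $\delta>0$ such that*

$$g(z+d/2)\le\max\{g(z),\gamma-\delta\}\qquad\text{for all }z\text{ near }x.$$

*Proof* Each piece $h$ satisfies $h\le\gamma$ on $[x,x+d]$. If $h(x+d/2)<\gamma$, then $h(z+d/2)\le\gamma-\delta$ for some $\delta>0$ and all $z$ near $x$.

If $h(x+d/2)=\gamma$, quasiconvexity prevents $h$ from taking values below $\gamma$ on both halves of the segment. So $h$ is constant on one half, and Lemma 5.1 gives $h(z+d/2)=h(z)\le g(z)$. As there are finitely many pieces, the result follows. □

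We now impose the following assumption.

**(H)** $C=\{y:\lambda_i\cdot y\ge0,\ i=1,\dots,q\}$, each $\varphi_i:=\lambda_i\cdot f$ belongs to $\mathcal A$, and $S=\{g\le0\}$ with $g\in\mathcal A$.

Under (H), $f$ is quasi $C$-convex. It is continuous because the $\lambda_i$ span $\mathbb R^p$. By (F1), assumption (H) holds whenever $C$ is polyhedral, $f$ is real analytic and quasi $C$-convex, and $S$ is defined by finitely many real analytic quasiconvex inequalities. No constraint qualification is needed.

**Theorem 5.1** *Under* (H), *problem (P) has property* (O), *and the following are equivalent:*

(a) *(P) is LP well-posed;*

(b) *$E$ is nonempty and bounded;*

(c) *$E$ is nonempty and compact, and there are $K,\theta,\varepsilon_0>0$ such that*

$$D(\varepsilon)\subseteq E+B(0,K\varepsilon^\theta)\qquad\text{for }0\le\varepsilon\le\varepsilon_0.$$

*Proof* Let $x\in\Delta(d)$. After rescaling $d$, we have $x+d\in S$ and $f(x+d)\le f(x)$. Lemma 5.2, applied to $g$ with $\gamma=0$, gives $z+d/2\in S$ for all $z\in S$ near $x$. Applied to $\varphi_i$ with $\gamma=\varphi_i(x)$, it gives $\varphi_i(z+d/2)\le\varphi_i(z)$ near $x$, because $\varphi_i(z)>\gamma-\delta$ there. This proves (O). By Theorem 4.1, (a) and (b) are equivalent. Clearly (c) implies (b).

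Assume (a). Then $E$ is compact. Some $D(\varepsilon_0)$ with $\varepsilon_0>0$ is bounded, since otherwise we could choose $x_n\in D(1/n)$ with $\|x_n\|\to\infty$. Let $Q$ be a closed cube containing $D(\varepsilon_0)$ in its interior, and put $S'=S\cap\operatorname{int}Q$. By Lemma 4.1(i), $E$ is the complement in $S'$ of the first projection of

$$\Big\{(x,x')\in S'\times S':\ \varphi_i(x')\le\varphi_i(x)\text{ for all }i,\ \ \textstyle\sum_i\varphi_i(x')<\sum_i\varphi_i(x)\Big\}.$$

This set is bounded and semianalytic. Projections of bounded subanalytic sets, complements of subanalytic sets and distance functions to subanalytic sets are subanalytic [7, Sect. 3]. Since $f$ has a semianalytic graph, $E$ and $f(E)$ are compact subanalytic sets. The continuous functions

$$x\mapsto\operatorname{dist}(x,E),\qquad r(x)=\operatorname{dist}(x,S)+\operatorname{dist}(f(x),f(E))$$

are therefore subanalytic on $Q$. Both vanish exactly on $E$.

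By the Łojasiewicz inequality [7, Theorem 6.4], of two continuous subanalytic functions on a compact set with the same zeros, each is bounded in absolute value by a multiple of a positive power of the other. Thus $\operatorname{dist}(x,E)\le K'r(x)^\theta$ on $Q$ for some $K',\theta>0$. Since $r\le2\varepsilon$ on $D(\varepsilon)$, (c) follows. □

In particular, every problem satisfying (H) with a bounded feasible set is LP well-posed with a Hölder rate. The next example shows that analyticity cannot be replaced by smoothness, and that neither analyticity nor quasiconvexity can be assumed only near $S$.

*Example 5.1* Let $S=[0,1]^2$, $C=\mathbb R^3_+$ and $f(t,z)=(h(t,z),-t,-z)$. Suppose that $h(t,0)=0$ for $t\in[0,1]$, and that $h$ is strictly increasing in each variable on $S\cap\{z>0\}$. Every point of $S$ with $z>0$ is then efficient, while $(1,0)$ dominates $(0,0)$. So $E$ is bounded but not closed, and (P) is not LP well-posed. Each of the following functions has these properties.

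1. $h(t,z)=\int_0^1\chi(z+s(t-1))\,ds$, where $\chi\geq0$ is convex, of class $C^\infty$, and vanishes exactly on $]-\infty,0]$. This function is convex and $C^\infty$ on $\mathbb R^2$.
2. $h(t,z)=z^2(4+t^2)$. This polynomial is convex near $S$, since its Hessian has nonnegative diagonal and determinant $4z^2(4-3t^2)$.
3. A convex extension to $\mathbb R^2$ of the restriction of the preceding polynomial to a small compact convex neighbourhood of $S$. It exists because the restriction is convex and Lipschitz, and it is analytic near $S$.

## 6 LP well-posedness and the ordering cone

We now ask whether polyhedrality is needed in Theorem 5.1. We first consider semialgebraic cones, which include the second-order cones and the cones of positive semidefinite matrices.

**Lemma 6.1** *Let $C$ be semialgebraic and not polyhedral. Then there are $c\in C\setminus\{0\}$, $v,w\in\mathbb R^p$ and $K>0$ such that*

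(i) *$c+sv+s^2w\in C$ for all $s\in\mathbb R$;*

(ii) *if $y_0\ge0$ and $y_0c+y_1v+y_2w\in C$, then $y_2\ge0$ and $y_1^2\le Ky_2(y_0+y_2)$.*

*Proof* The function $\sigma(\xi)=\min\{s:\xi+se\in C\}$ on $e^\perp$ is finite, sublinear and semialgebraic, and $C=\{\xi+se:s\ge\sigma(\xi)\}$. A semialgebraic function is of class $C^2$ on a dense open semialgebraic set $U$, and $U$ has finitely many components [10, Chaps. 3 and 7].

If $\sigma''=0$ on $U$, then $\sigma$ is affine on each component. By convexity and continuity, it is the maximum of these affine functions, and $C$ is polyhedral. Hence $\sigma''(\xi)[\eta,\eta]>0$ for some $\xi\in U$ and some $\eta$. Here $\xi\ne0$, because a sublinear function differentiable at $0$ is linear. Put

$$c=\xi+\sigma(\xi)e,\qquad v=\eta+(\sigma'(\xi)\eta)e,\qquad\psi(s)=\sigma(\xi+s\eta)-\sigma(\xi)-s\sigma'(\xi)\eta.$$

Then $c\in C\setminus\{0\}$, and $c+sv+re\in C$ exactly when $r\ge\psi(s)$. The function $\psi$ is convex and Lipschitz, with $\psi(0)=\psi'(0)=0<\psi''(0)$. So there are $M\ge k>0$ with

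$$k\min\{s^2,|s|\}\le\psi(s)\le Ms^2\qquad(s\in\mathbb R).$$

With $w=Me$, the upper bound gives (i).

In (ii), let $y_0>0$. Then

$$My_2\ge y_0\psi(y_1/y_0)\ge k\min\{y_1^2/y_0,|y_1|\},$$

which gives the conclusion with $K=(M/k)^2$. If $y_0=0$, add $\varepsilon c$ and let $\varepsilon\downarrow0$. □

**Theorem 6.1** *For a semialgebraic cone $C$, the following are equivalent:*

(a) *$C$ is polyhedral;*

(b) *whenever $f$ is real analytic and quasi $C$-convex, $S=\{g\le0\}$ with $g\in\mathcal A$, and $E$ is nonempty and bounded, (P) is LP well-posed;*

(c) *(P) is LP well-posed whenever $S=[0,1]^2$ and $f:\mathbb R^2\to\mathbb R^p$ is a $C$-convex polynomial map of degree at most two.*

*Proof* Theorem 5.1 shows that (a) implies (b). By (F2), (b) implies (c).

Suppose that (a) fails. Take $c,v,w,K$ from Lemma 6.1, put $\kappa=2K+1$, and define

$$f(t,z)=t^2c+(t+\kappa)z\,v+z^2w.$$

By Lemma 6.1(i) and the closedness of $C$, the quadratic part $t^2c+tz\,v+z^2w$ takes its values in $C$. Thus $f$ is $C$-convex. The point $(0,0)$ dominates $(1,0)$, since $f(1,0)-f(0,0)=c$.

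We claim that $(1,z)$ is efficient for $0<z\le1$. Let $(t,z')\in S$ satisfy $f(t,z')\le f(1,z)$, and put $a=1-t$ and $b=z-z'$. Then $f(1,z)-f(t,z')=y_0c+y_1v+y_2w$, where

$$y_0=1-t^2\in[0,2a],\qquad y_1=az+(t+\kappa)b,\qquad y_2=b(z+z').$$

Lemma 6.1(ii) gives $b\ge0$. Hence $y_2\le2zb$ and $y_1\ge az+\kappa b\geq0$. The same lemma now yields

$$(az+\kappa b)^2\le2Kzb(2a+2zb)\le4Kazb+4Kb^2.$$

Since $2\kappa\ge4K$ and $\kappa^2\ge4K+1$, it follows that $a^2z^2+b^2\le0$. So $(t,z')=(1,z)$, which proves the claim.

Therefore $E$ is not closed, and (c) fails by Lemma 3.1. □

For convex objectives we can treat all cones. For $c\in C$, let

$$F(c)=\{y\in C:c-\eta y\in C\text{ for some }\eta>0\}$$

be the smallest face of $C$ containing $c$. The point $c$ lies in its relative interior. Put

$$L(c)=\operatorname{span}F(c)=\{v:c\pm\eta v\in C\text{ for some }\eta>0\},$$

$$T(c)=\{v:\lambda\cdot v=0\text{ for all }\lambda\in C^*\text{ with }\lambda\cdot c=0\}.$$

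Consider the following conditions, the first of which says that every face of $C$ is exposed.

**(C1)** $C\cap T(c)=F(c)$ for every $c\in C$.

**(C2)** If $c+sv+s^2w\in C$ for all $s\in\mathbb R$, then $v\in L(c)$.

**Theorem 6.2** *For any closed convex pointed cone $C$ with nonempty interior, the following are equivalent:*

(a) *$C$ satisfies* (C1) *and* (C2);

(b) *(P) has property* (O) *whenever $f$ is real analytic and $C$-convex and $S=\{g\le0\}$ with $g\in\mathcal A$;*

(c) *for all $f$ and $S$ as in* (b), *every linear extension of (P) with a nonempty bounded efficient set is LP well-posed.*

*Proof* Statements (b) and (c) are equivalent by Theorem 4.2.

*(a) implies (b).* Let $x\in\Delta(d)$, with $d$ rescaled so that $x+d\in S$ and $f(x+d)\le f(x)$. Put $c=f(x)-f(x+d/2)\in C$.

If $\lambda\in C^*$ and $\lambda\cdot c=0$, the convex function $\lambda\cdot f$ is constant on $[x,x+d]$. By Lemma 5.1 it is invariant along $d$. Consequently, $f(x)-f(x+td)$ for $t\in[0,1]$ and $f''(z)[d,d]$ for $z\in\mathbb R^m$ lie in $T(c)$. They also lie in $C$, by $C$-convexity. By (C1), they lie in $F(c)$. In particular, $f'(x)d\in L(c)$.

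For all $z,\zeta\in\mathbb R^m$ and $s\in\mathbb R$, $C$-convexity gives

$$f''(z)[d,d]+2s\,f''(z)[d,\zeta]+s^2f''(z)[\zeta,\zeta]\in C.$$

By (C2), $f''(z)[d,\zeta]\in L(f''(z)[d,d])\subseteq L(c)$. Integrating once, we get $f'(z)d\in L(c)$ for all $z$. Integrating again, we get $f(z)-f(z+d/2)\in L(c)$ for all $z$.

As $z\to x$, this difference tends to the relative interior point $c$ of $F(c)$. So it belongs to $C$ for $z$ near $x$. By Lemma 5.2, also $z+d/2\in S$ for $z\in S$ near $x$. Thus (O) holds.

*(b) implies (C2).* Given $c,v,w$ as in (C2), let $S=\mathbb R^2$ and $f(t,z)=t^2c+tz\,v+z^2w$. This map is $C$-convex, and $(1,0)\in\Delta(d)$ for $d=(-1,0)$. By (O), there are $z>0$ and $\tau\in\,]0,1]$ such that, for both signs,

$$f(1,\pm z)-f(1-\tau,\pm z)=\tau(2-\tau)c\pm\tau z\,v\in C.$$

Hence $v\in L(c)$.

*(b) implies (C1).* The inclusion $F(c)\subseteq C\cap T(c)$ always holds. Let $v\in C\cap T(c)$. For each integer $n\ge0$ there is $N_n>0$ with

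$$e-6(n+2)v+N_nc\in C.\tag{2}$$

To see this, consider the compact set of those $\lambda\in C^*$ with $\lambda\cdot e=1$ and $\lambda\cdot(e-6(n+2)v)\le0$. Since $v\in T(c)$, the function $\lambda\mapsto\lambda\cdot c$ is positive on this set. So for large $N_n$, every $\lambda\in C^*$ is nonnegative on the vector in (2).

Choose strictly increasing positive integers $k_n$, $n\ge2$, with $(n/(n-1))^{k_n}\ge N_n$. Let $\Phi$ be the entire function with $\Phi(0)=0$ and

$$\Phi'(\rho)=N_0+N_1+\sum_{n\ge2}\Big(\frac{\rho}{n-1}\Big)^{k_n}.$$

Then $\Phi''\ge0$ on $[0,\infty[$, and $\Phi'\ge N_n$ on $[n,n+1]$. By (2),

$$e-6(\rho+1)v+\Phi'(\rho)c\in C\qquad(\rho\ge0).\tag{3}$$

On $S=\mathbb R^2$, define the analytic map

$$f(t,z)=z^2e+t^2z^2v+\Phi(\rho)c,\qquad\rho=(t-1)^2+z^2.$$

In the direction $(\tau,\zeta)$, the second derivative of $t^2z^2$ is $2(z\tau+2t\zeta)^2-6t^2\zeta^2$, and that of $\Phi(\rho)$ is at least $2\Phi'(\rho)\zeta^2$. So the second derivative of $f$ belongs to

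$$2\zeta^2\big(e-3t^2v+\Phi'(\rho)c\big)+C.$$

Since $t^2\le2(\rho+1)$, this set lies in $C$ by (3). Thus $f$ is $C$-convex.

For $d=(1,0)$ we have $(0,0)\in\Delta(d)$, because $f(0,0)-f(1,0)=\Phi(1)c$. By (O), there are $z,\tau>0$ with $f(0,z)-f(\tau,z)\in C$. This difference equals $\beta c-\tau^2z^2v$ for some real $\beta$. Hence $(|\beta|+1)c-\tau^2z^2v\in C$, and $v\in F(c)$. □

*Remark 6.1* Suppose that $T(c)=L(c)$ for every $c\in C$. Then Theorem 6.2(b) holds also for analytic quasi $C$-convex $f$. Indeed, take $x,d,c$ as in the first part of the proof. If $\lambda$ is an extreme direction of $C^*$ with $\lambda\cdot c=0$, then $\lambda\cdot f$ is quasiconvex by (F1). It is constant on one half of $[x,x+d]$, so it is invariant along $d$. These directions generate $C^*\cap c^\perp$. Therefore $f(z)-f(z+d/2)\in T(c)=L(c)$ for all $z$, and the proof ends as before.

The next example shows that semialgebraicity cannot be omitted from Theorem 6.1.

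*Example 6.1* Let $G\subseteq\mathbb R^2$ be the convex hull of $(0,0)$, $(-1,1)$ and the points $(1/n,1/n+1/n^2)$, $n\ge1$. Let $C\subseteq\mathbb R^3$ be the cone generated by $G\times\{1\}$. It is not polyhedral. Every boundary point of $G$ either lies inside an edge or has two distinct supporting lines. Hence $T(c)=L(c)$ for all $c\in C$. By Remark 6.1 and Theorem 4.1, statement (b) of Theorem 6.1 holds for this cone.

## 7 LP well-posedness for quasiconvex polynomial problems

For polynomial data we obtain a criterion that does not mention the efficient set. The recession argument in the following lemma is that of [4,5]. We include the proof in the form needed here.

**Lemma 7.1** *Let $h_1,\dots,h_k$ be quasiconvex polynomials on $\mathbb R^m$.*

(i) *Suppose that $\|x_n\|\to\infty$, $x_n/\|x_n\|\to d$, and each sequence $\{h_j(x_n)\}$ is bounded above. Then each $h_j$ is either invariant along $d$, or satisfies $h_j(z+td)\to-\infty$ as $t\to\infty$ for every $z$. In both cases, $h_j(z+td)\le h_j(z)$ for $t\ge0$.*

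(ii) *Let $\{b_n\}\subseteq\mathbb R^k$ be bounded, and let each system $h_j(x)\le b_{n,j}$, $j=1,\dots,k$, be solvable. Then the least-norm solutions of these systems form a bounded sequence.*

*Proof* (i) Given $z$, choose a sublevel set of $h_j$ containing $z$ and all the $x_n$. It is closed and convex, so it contains $z+\mathbb R_+d$. The polynomial $t\mapsto h_j(z+td)$ is therefore constant or tends to $-\infty$. If it is constant for one $z$, Lemma 5.1 applies. The last assertion follows from quasiconvexity.

(ii) We use induction on $k$, the case $k=0$ being trivial. Suppose that, along a subsequence, the least-norm solutions satisfy $\|x_n\|\to\infty$ and $x_n/\|x_n\|\to d$. Let $J$ be the set of those $j$ for which $h_j$ is invariant along $d$.

If $J$ contains all the indices, then $x_n-d$ is a solution of smaller norm for large $n$, which is impossible. Otherwise, by induction, the subsystems indexed by $J$ have bounded solutions $u_n$, and we may assume that $u_n\to u$. By (i), there is $t$ with $h_j(u+td)<\inf_nb_{n,j}$ for all $j\notin J$. For large $n$, the bounded points $u_n+td$ solve the full systems. This is again a contradiction. □

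**Theorem 7.1** *Assume* (H), *with all the pieces of $\varphi_1,\dots,\varphi_q$ and $g$ polynomial. Then (P) is LP well-posed if and only if*

(i) *$f(S)$ is minorized;*

(ii) *$f$ is not constant on any half-line contained in $S$.*

*Proof* Condition (i) means that every $\varphi_i$ is bounded below on $S$. If some $S\cap f^\alpha$ is unbounded, Lemma 7.1(i), applied to all the pieces, gives $d\ne0$ with

$$x+td\in S,\quad f(x+td)\le f(x)\qquad(x\in S,\ t\ge0).\tag{4}$$

Along each of these half-lines, each $\varphi_i$ is either eventually constant or tends to $-\infty$.

Let (P) be LP well-posed. Applied to a point of $E$, (4) would give a half-line in the compact set $E$. So all the sets $S\cap f^\alpha$ are bounded, which implies (ii). By (F2), $f(S)\subseteq f(E)+C$. Since $f(E)$ is compact, (i) follows.

Conversely, assume (i) and (ii). If (4) held, then by (i) the map $f$ would be eventually constant along a feasible half-line, contrary to (ii). Thus all the sets $S\cap f^\alpha$ are bounded, and $E\ne\emptyset$ by (F2).

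Suppose that $u_n\in E$ and $\|u_n\|\to\infty$. Passing to a subsequence, we find an index set $J$ such that $\{\varphi_i(u_n)\}$ is bounded for $i\in J$ and tends to $+\infty$ for $i\notin J$. Some index lies outside $J$, since otherwise all the $u_n$ would lie in one set $S\cap f^\alpha$. By Lemma 7.1(ii), the solvable systems

$$g(x)\le0,\qquad\varphi_i(x)\le\varphi_i(u_n)\quad(i\in J)$$

have a bounded sequence of solutions $v_n$. For large $n$, we have $\varphi_i(v_n)<\varphi_i(u_n)$ for all $i\notin J$. So $v_n$ dominates $u_n$, a contradiction. Hence $E$ is bounded, and Theorem 5.1 completes the proof. □

*Remark 7.1* Theorem 7.1 does not extend to analytic data, as the scalar function $f(x)=\exp x$ on $\mathbb R$ shows. By Theorem 6.1, it does not extend to any nonpolyhedral semialgebraic cone either.

## 8 Conclusions

For continuous quasi $C$-convex problems on closed convex subsets of $\mathbb R^m$, LP well-posedness is equivalent to nonemptiness and compactness of the efficient set, with no further assumption. Property (O) describes exactly when boundedness suffices for the problem and all its linear extensions. It holds for analytic quasiconvex data and polyhedral cones, and among semialgebraic cones the resulting criterion characterizes polyhedrality.

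Two questions remain. First, suppose that the cone is not semialgebraic. For (O) to hold for all analytic quasi $C$-convex objectives, (C1) and (C2) are necessary and the condition of Remark 6.1 is sufficient. We have determined the exact condition only for $C$-convex objectives. Second, the exponent in Theorem 5.1 is not explicit, and it would be useful to estimate it from the data.
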